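\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\T}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\bb}{\mathbf b}

\begin{document}

\title[The limits of martingale transport duality]
{The Limits of Martingale Transport Duality\\ in the Skorokhod Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dolinsky and Soner proved that, on the Skorokhod space with a prescribed
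terminal marginal, the pathwise super-replication cost of a bounded uniformly
continuous option is the value of a martingale transport problem. We show how
this breaks down for less regular options, in every dimension and for every
marginal other than a point mass. The duality fails on an open dense set of
bounded continuous options. One passage to a lower limit of non-negative
portfolios repairs it for non-negative continuous options. For digital options
on closed sets no fixed countable number of such passages is enough: for each
countable ordinal $\alpha$, one of them costs $1$ with $\alpha$ iterated limits
and $0$ with $\alpha+1$. Adding models does not help. For $\alpha\ge1$ the cost
of these digital options is not the supremum of any Borel pricing rule over an
analytic family of models. The same is true of continuous options hedged by
countable sums of non-negative portfolios.
\end{abstract}

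\maketitle

\section{Introduction}

A model-independent hedge has to dominate an option along every price path.
Martingale transport duality computes the cost of the cheapest such hedge from
probabilistic models. Let $\D$ be the space of c\`adl\`ag paths of $d$ positive
prices, and let $\mu$ be the law of the terminal price implied by the traded
European options. The cost $V(G)$ of an option $G$ is the infimum of
$\int g\,d\mu$ over static positions $g$ and admissible strategies $\gamma$ of
bounded variation with
$$
g(S_T)+\int_0^T\gamma_u(S)\,dS_u\ \ge\ G(S),\qquad S\in\D .
$$
Let $\M_\mu$ be the set of martingale measures with terminal law $\mu$.
Dolinsky and Soner \cite{DS} proved that
\begin{equation}\label{e.dual}
V(G)=v(G):=\sup_{\Q\in\M_\mu}\E_\Q[G]
\end{equation}
if $G$ is bounded and uniformly continuous in the Skorokhod metric.

This paper determines what happens without uniform continuity, for any $\mu$
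that is not a point mass. To begin with, the word ``uniformly'' cannot be
dropped. The identity \eqref{e.dual} is false on an open dense subset of the
bounded continuous options (Theorem \ref{t.cont}).

A duality gap is usually closed by adding hedges or by adding models. The
standard way of adding hedges is to admit lower limits of non-negative
portfolios, then lower limits of these, and so on. Write $V_\alpha$ for the cost
after $\alpha$ rounds. One round settles all non-negative lower semicontinuous
options. Our main result, Theorem \ref{t.main}, says that upper semicontinuous
options need every countable round. For each countable ordinal $\alpha$ there is
a closed set $F\subset\D$, null under all martingale measures, with
$$
V_\alpha(\chi_F)=1,\qquad V_{\alpha+1}(\chi_F)=0 .
$$
Moreover, for $\alpha\ge1$ this gap cannot be closed by adding models. On
digital options written on closed sets, $V_\alpha$ has no dual representation
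over any analytic family of models (Corollary \ref{c.nodual}). This rules out
local martingale measures, enlarged Polish spaces, Borel penalties and sequences
of approximate martingale measures at once. The same holds for continuous
options hedged by countable sums of portfolios.

All the examples come from one market. The price makes a sequence of small
jumps, and the time of each jump determines its sign: it goes up at times coded
by a set $A^+$ and down at times coded by a disjoint set $A^-$. An investor who
could hold the stock exactly on $A^+$ would become infinitely rich. However,
while the price waits for its next jump, the position is a deterministic
function of time of bounded variation. Hence $\alpha$ limits can only separate
sets of limited Borel complexity. If $A^+$ and $A^-$ are too complex, the market
finds two times that the investor cannot tell apart, and tosses a fair coin
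between them.

There are three technical points. The market has to end with the law $\mu$; we
arrange this by an affine perturbation of $\mu$, which turns every static option
into a stock position. It has to defeat all the portfolios inside an iterated
limit over infinitely many jumps, although each jump handles only finitely many
of them. Finally, its paths have to form a closed set. For this the market
publishes a code of its own past through pairs of nearby jumps, which cannot
merge in the Skorokhod topology.

Robust hedging with given marginals goes back to Hobson \cite{H}, and its
transport formulation to \cite{BHP,GHT}. The dualities of \cite{DS14,DS,GTT,HO}
for strategies of bounded variation assume uniform continuity, at least on
bounded sets. Duality gaps for such strategies were known for realised variance
and on restricted sets of continuous paths; see \cite[Remark 2.6]{BKPT} and
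\cite[Example 3.6]{BKN}. In discrete time with two marginals there is a gap for
a discontinuous option \cite{BNT}. Countable sums of portfolios are due to Vovk
\cite{V12}, and one lower limit to Perkowski and Pr\"omel \cite{PP}; see
\cite{LPP} for c\`adl\`ag paths. The transfinite classes appear in Vovk
\cite{V16}. On $\sigma$-compact sets of continuous paths that are stable under
stopping, one limit gives duality for all closed sets
\cite[Proposition 2.9]{BKPT}.

The closest work is that of Cheridito, Kiiski, Pr\"omel and Soner \cite{CKPS}.
Under a power moment they prove duality with one limit for options that are
upper semicontinuous in a version of Jakubowski's $S$-topology, which is coarser
than the Skorokhod topology. For Borel options they prove it with the full
closure under lower limits. They also show that one limit of integrals, with the
static position held fixed, is in general not enough for Borel options. Theorem
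\ref{t.main} shows that every countable stage falls short, by the largest
possible amount, even for closed sets and with the static positions taking part
in the limits.

Three ideas are borrowed. Merging jumps are the usual obstruction to tightness,
as in \cite[Example 3.1]{GTT}. Representing a Borel set by a closed set of codes
is classical \cite{K}. Excluding a whole type of theorem by a complexity bound,
obtained from dominating sequences of integers, is inspired by the work of
Todor\v cevi\'c and Vidny\'anszky \cite{TV} on Borel graphs.

Section \ref{s.prelim} contains the definitions and the statements. The main
construction and the proof of Theorem \ref{t.main} occupy Section
\ref{s.proof}. Section \ref{s.cont} treats continuous options, and Section
\ref{s.ext} extends the examples to general dual problems.

\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $\R_+=(0,\infty)$, $\N=\{1,2,\ldots\}$ and $\one=(1,\ldots,1)$.
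\item $x^{(k)}$ is the $k$-th coordinate of $x$, and $\chi_A$ is the indicator
of $A$.
\item $\rho$ is the Skorokhod metric and $\|\cdot\|$ is the supremum norm.
\item $\alpha,\beta$ are countable ordinals. Where stated, $\alpha$ may also be
the symbol $\sigma$, which refers to countable sums. We put $\sigma+1:=1$.
\end{itemize}

\section{Preliminaries and main results}\label{s.prelim}

We use the market of \cite{DS}. The space $\D$ consists of the c\`adl\`ag paths
$S:[0,T]\to\R_+^d$ that start at $\one$ and are continuous at $T$. It carries
the metric
$$
\rho(S,S')=\inf_\lambda\sup_{u\in[0,T]}
\big(|S_u-S'_{\lambda(u)}|+|\lambda(u)-u|\big),
$$
where $\lambda$ runs over the increasing bijections of $[0,T]$. A martingale
measure is a law on $\D$ under which the coordinate process is a martingale. We
fix a probability measure $\mu$ on $\R_+^d$ with mean $\one$.

\subsection{Admissible portfolios}

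A \emph{portfolio} is a pair $(g,\gamma)$. The function $g:\R_+^d\to\R$ is Borel
and $\mu$-integrable. The map $\gamma:[0,T]\times\D\to\R^d$ is Borel,
$\gamma_t(S)$ depends only on the restriction of $S$ to $[0,t]$, and
$t\mapsto\gamma_t(S)$ is left continuous and of bounded variation. Gains are
defined by
$$
\int_0^t\gamma\,dS=\gamma_t\cdot S_t-\gamma_0\cdot S_0
-\int_{[0,t)}S_u\cdot d\gamma_u .
$$
We use three immediate consequences.
\begin{itemize}
\item[(I1)] For $t>0$, $\gamma_t(S)$ depends only on the restriction of $S$ to
$[0,t)$.
\item[(I2)] Over an interval on which $S$ is a step function, the gain is
$\sum_u\gamma_u\cdot(S_u-S_{u-})$.
\item[(I3)] The gain is left continuous at every continuity point of $S$.
\end{itemize}

The portfolio is \emph{admissible} if its gain is a supermartingale under every
$\Q\in\M_\mu$. Its \emph{price} is $\int g\,d\mu$, and its \emph{terminal value}
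is $Z=g(S_T)+\int_0^T\gamma\,dS$. The cost $V(G)$ is the infimum of the prices
of admissible portfolios with $Z\ge G$ on $\D$. By \cite[Theorem 2.9 and Remark
2.8]{DS}, $V(G)=v(G)$ for every bounded uniformly continuous $G:\D\to\R$.

\subsection{Limits of portfolios}

The following is the semi-static version of the classes in \cite{V12,V16}.

\begin{dfn}
For $c\ge0$ we define classes of Borel functions $X:\D\to[0,\infty]$.
\begin{itemize}
\item $X\in\cC_0(c)$ if $X$ is dominated by the terminal value of an admissible
portfolio of price at most $c$.
\item $X\in\cC_\sigma(c)$ if $X\le\sum_kX_k$ with $X_k\in\cC_0(c_k)$ and
$\sum_kc_k\le c$.
\item For $\alpha\ge1$, $X\in\cC_\alpha(c)$ if $X\le\liminf_mX_m$ with
$X_m\in\bigcup_{\beta<\alpha}\cC_\beta(c)$.
\end{itemize}
For Borel $G\ge0$, and $\alpha$ an ordinal or $\sigma$, set
$V_\alpha(G)=\inf\{c:G\in\cC_\alpha(c)\}$.
\end{dfn}

By induction the classes are positively homogeneous and satisfy
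$\cC_\alpha(c)+\cC_\alpha(c')\subset\cC_\alpha(c+c')$. Since
$\sum_k\liminf_mX_{k,m}\le\liminf_m\sum_{k\le m}X_{k,m}$, we also have
\begin{equation}\label{e.sum}
X_k\in\cC_\alpha(c_k)\ \ (k\in\N)\quad\Longrightarrow\quad
\sum_kX_k\in\cC_\alpha\Big(\sum_kc_k\Big)
\qquad(\alpha=\sigma\text{ or }\alpha\ge1).
\end{equation}
Together with Fatou's lemma this gives, on non-negative Borel options,
$$
V=V_0\ge V_\sigma\ge V_1\ge V_2\ge\cdots\ge V_\alpha\ge\cdots\ge v .
$$

For comparison with the examples, we record what monotone approximation yields.
Part (i) follows the argument of \cite{V16}.

\begin{prop}\label{p.pos}
{\rm(i)} If $G\ge0$ is lower semicontinuous, then $V_1(G)=v(G)$.

{\rm(ii)} If $\mu$ is a point mass, then $V(G)=v(G)$ for all bounded upper
semicontinuous $G$.
\end{prop}

\begin{proof}
(i) There are bounded Lipschitz functions $0\le G_n\uparrow G$. If $c>v(G)$,
then $G_n\in\cC_0(c)$ by \eqref{e.dual}. Hence $G\in\cC_1(c)$.

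(ii) Here $v$ is evaluation at the constant path. For bounded Lipschitz
$G_n\downarrow G$ we get $V(G)\le V(G_n)=v(G_n)\downarrow v(G)$.
\end{proof}

\subsection{Main results}

The next assumption is in force for the rest of the paper. By Proposition
\ref{p.pos}(ii) it is necessary for each of the three theorems.

\begin{asm}
The measure $\mu$ is not a point mass.
\end{asm}

\begin{thm}\label{t.main}
Let $\alpha$ be a countable ordinal or $\sigma$. There is a closed set
$F\subset\D$, null under every martingale measure, such that
$$
V_\alpha(\chi_F)=1\qquad\text{and}\qquad V_{\alpha+1}(\chi_F)=0 .
$$
\end{thm}

\begin{thm}\label{t.cont}
{\rm(i)} For every $\epsilon\in(0,1)$ there is a continuous $G:\D\to[0,1]$ with
$V(G)=V_\sigma(G)=1$ and $v(G)\le\epsilon$.

{\rm(ii)} The set $\{G\in C_b(\D):V(G)>v(G)\}$ is open and dense in $C_b(\D)$
for the supremum norm.
\end{thm}

A \emph{tree} is a set of finite sequences of positive integers that is closed
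under taking initial segments. With the product topology, the trees form a
compact metrizable space $\T$. A tree is \emph{well-founded} if it has no
infinite branch.

\begin{thm}\label{t.tree}
Let $\alpha=\sigma$ or let $\alpha\ge1$ be a countable ordinal, and let
$\epsilon\in(0,1)$. There are options $G_\theta:\D\to[0,1]$, $\theta\in\T$, such
that $v(G_\theta)\le\epsilon$ for all $\theta$, and
$$
V_\alpha(G_\theta)=1\ \text{ if $\theta$ is well-founded},\qquad
V_\alpha(G_\theta)\le\epsilon\ \text{ otherwise}.
$$
The map $(\theta,S)\mapsto G_\theta(S)$ is continuous if $\alpha=\sigma$. It is
the indicator of a closed set if $\alpha\ge1$.
\end{thm}

\begin{dfn}
A functional $W$ on a class $\mathcal G$ of bounded Borel options has an
\emph{analytic dual representation} if
$$
W(G)=\sup_{q\in\mathcal Q}\Phi(q,G),\qquad G\in\mathcal G .
$$
Here $\mathcal Q$ is an analytic subset of a Polish space $\mathcal X$, and
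$\Phi:\mathcal X\times\mathcal G\to[-\infty,\infty]$ is a \emph{Borel pricing
rule}. This means that $(q,\theta)\mapsto\Phi(q,G_\theta)$ is Borel whenever
$\theta$ runs over a Polish space, $G_\theta\in\mathcal G$, and
$(\theta,S)\mapsto G_\theta(S)$ is bounded and Borel.
\end{dfn}

No linearity is required. The definition covers $\E_\Q[G]$ minus a Borel
penalty, for $\Q$ in any analytic set of laws on $\D$ or on a Polish extension
of $\D$. It also covers $\limsup_n\E_{\Q_n}[G]$, for $(\Q_n)$ in any analytic
set of sequences of laws.

\begin{cor}\label{c.nodual}
The cost $V_\sigma$ has no analytic dual representation on the continuous
options with values in $[0,1]$. For every countable $\alpha\ge1$, the cost
$V_\alpha$ has none on the indicators of closed sets.
\end{cor}

\begin{proof}
Take $\epsilon=1/2$ in Theorem \ref{t.tree}. Given a representation, the set of
well-founded trees would be the projection of the analytic set
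$\{(q,\theta):q\in\mathcal Q,\ \Phi(q,G_\theta)>1/2\}$. But the set of
well-founded trees is not analytic, because its complement is complete analytic
\cite[Theorem 27.1]{K}.
\end{proof}

\section{Proof of Theorem \ref{t.main}}\label{s.proof}

\subsection{Separation of jump times}

We define classes $\cP_\alpha$ of pairs $(P^+,P^-)$ of Borel subsets of $(0,1)$.
A set $C$ \emph{separates} the pair if $P^+\subset C$ and $P^-\cap C=\emptyset$.
The pair is in $\cP_0$ if it is separated by a finite union of intervals
$(a,a']\subset(0,1]$. For $\alpha\ge1$ it is in $\cP_\alpha$ if
$$
P^\pm\subset\liminf_nP_n^\pm\quad\text{for some }\
(P_n^+,P_n^-)\in\bigcup_{\beta<\alpha}\cP_\beta .
$$
These classes increase with $\alpha$. They are stable under exchanging the two
sets and under passing to Borel subsets. We put $\cP_\sigma:=\cP_0$.

\begin{lem}\label{l.pairs}
Let $\alpha$ be a countable ordinal.

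{\rm(i)} If $(P^+,P^-)$ and $(P^+,R^-)$ are in $\cP_\alpha$, then so is
$(P^+,P^-\cup R^-)$.

{\rm(ii)} There are Borel sets $A_b^\pm\uparrow A^\pm$ as $b\to\infty$, with
$(A_b^+,A_b^-)\in\cP_\alpha$ for all $b\in\N$ and $(A^+,A^-)\notin\cP_\alpha$.
\end{lem}

\begin{proof}
(i) For $\alpha=0$, intersect the two separating sets. For $\alpha\ge1$, take
approximating pairs $(P_n^+,P_n^-)$ and $(R_n^+,R_n^-)$. By induction,
$(P_n^+\cap R_n^+,P_n^-\cup R_n^-)$ lies in a class of lower index, and these
pairs approximate $(P^+,P^-\cup R^-)$.

(ii) If $C_n$ separates $(P_n^+,P_n^-)$, then $\liminf_nC_n$ separates
$(\liminf_nP_n^+,\liminf_nP_n^-)$. By induction, there is a countable ordinal
$\alpha'$ such that every pair in $\cP_\alpha$ is separated by a set of Borel
class at most $\alpha'$.

Suppose that $\cP_{\alpha+1}=\cP_\alpha$. Then the sets $B$ with
$(B,(0,1)\setminus B)\in\cP_\alpha$ form a monotone class containing a
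generating algebra. So every Borel subset of $(0,1)$ has class at most
$\alpha'$. This contradicts the strictness of the Borel hierarchy
\cite[Theorem 22.4]{K}.

Choose $(A^+,A^-)\in\cP_{\alpha+1}\setminus\cP_\alpha$, with approximating pairs
$(P_n^+,P_n^-)\in\cP_\alpha$, and set
$A_b^\pm=A^\pm\cap\bigcap_{n\ge b}P_n^\pm$.
\end{proof}

From now on $\alpha$ is a fixed countable ordinal or $\sigma$. If it is an
ordinal, we fix sets as in Lemma \ref{l.pairs}(ii). For $\alpha=\sigma$ we make
an explicit choice. Let $a_j=1-1/j$, let $m_j$ be the midpoint of
$I_j=(a_j,a_{j+1}]$, and set
\begin{equation}\label{e.explicit}
A^+=\{m_j:j\text{ even}\},\quad A^-=\{m_j:j\text{ odd}\},\quad
A_b^\pm=A^\pm\cap\{m_1,\ldots,m_b\}.
\end{equation}
A finite union of intervals contains or misses a whole interval $(a,1)$. So
these sets have the properties in Lemma \ref{l.pairs}(ii) for $\cP_\sigma$.

\subsection{Scenarios and their paths}

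The construction has two parameters, $h\in(0,T/2)$ and $\kappa\in(0,1/4]$. After
relabelling the assets, $x^{(1)}$ is not $\mu$-a.s.\ constant. Set
$$
\varphi(x)=\kappa\big(\chi_{\{x^{(1)}>1\}}-\mu(x^{(1)}>1)\big),\qquad
e=\int x\,\varphi(x)\,d\mu(x).
$$
Then $|\varphi|\le\kappa$, $\int\varphi\,d\mu=0$ and $|e^{(k)}|\le\kappa$ for
all $k$. Also $e^{(1)}=\kappa\int(x^{(1)}-1)^+d\mu>0$.

Put $s_i=h(1-2^{-i})$ for $i\ge0$. The $i$-th \emph{window} $[s_{i-1},s_i]$ is
parametrised by $\tau_i(t)=s_{i-1}+th2^{-i}$, $t\in[0,1]$.

A \emph{scenario} is a finite or infinite sequence $\zeta=(t_i,\xi_i)_i$ in
$(0,1)\times\{+1,-1\}$. Its first $n$ terms are denoted by $\zeta|n$. Define
$$
z_0=0,\qquad \eta_i=\frac{1-z_{i-1}^2}{4i},\qquad z_i=z_{i-1}+\xi_i\eta_i .
$$
Then
\begin{equation}\label{e.prod}
1\pm z_i=(1\pm z_{i-1})\Big(1\pm\xi_i\,\frac{1\mp z_{i-1}}{4i}\Big),
\end{equation}
so $|z_i|<1$ and $\eta_i>0$. An infinite scenario is \emph{regular} if
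$z_\infty=\lim_iz_i$ exists in $(-1,1)$. This depends only on the signs. For a
finite or regular scenario define $S^\zeta\in\D$ by
$$
S^\zeta_u=\one+e\sum_i\xi_i\eta_i\,\chi_{\{\tau_i(t_i)\le u\}} .
$$
This path is continuous at $h$ and constant afterwards. The return of the first
asset over the upward jumps among the first $n$ is
$$
\Pi_n(\zeta)=\prod_{i\le n,\ \xi_i=+1}
\frac{1+e^{(1)}z_i}{1+e^{(1)}z_{i-1}} .
$$

\begin{lem}\label{l.reg}
If the $\xi_i$ are independent fair signs, then $\zeta$ is almost surely
regular. For every regular $\zeta$ we have $\Pi_n(\zeta)\uparrow\infty$.
\end{lem}

\begin{proof}
The series $\sum_i\xi_i(1\mp z_{i-1})/(4i)$ are martingales whose $i$-th terms
are bounded by $1/(2i)$. They converge almost surely, and the squares of their
terms are summable. By \eqref{e.prod}, both $1+z_i$ and $1-z_i$ have positive
limits.

For regular $\zeta$, the series $\sum\eta_i$ diverges and $\sum\xi_i\eta_i$
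converges. Hence $\sum_{\xi_i=+1}\eta_i=\infty$, which gives the second claim.
\end{proof}

The scenarios in which times determine signs form the Borel set
$$
E=\{\zeta\text{ regular}:\ t_i\in A^{\xi_i}\text{ for all }i\}.
$$
For $K>1$ and $b\in\N$, let $E_{K,b}$ be the set of $\zeta\in E$ for which there
is $n\le b$ with $\Pi_n(\zeta)>K$ and $t_i\in A_b^{\xi_i}$ for all $i\le n$. By
Lemma \ref{l.reg},
\begin{equation}\label{e.up}
E_{K,b}\uparrow E\quad\text{as }b\to\infty .
\end{equation}
For a set $B$ of regular scenarios, $[B]$ denotes the set of $S\in\D$ that agree
on $[0,h]$ with $S^\zeta$ for some $\zeta\in B$.

\subsection{Closed sets}

The interval $[h,2h]$ is used to transmit a code $w\in\N^\N$. Set
$$
r_{2k-1}=h+\tau_k\Big(\frac14\Big),\qquad
r_{2k}=h+\tau_k\Big(\frac14+\frac1{4w_k}\Big),\qquad k\in\N .
$$
For regular $\zeta$ and $y\in\{+1,-1\}^\N$ define
$$
S^{\zeta,w,y}_u=S^\zeta_u+e\sum_{l\ge1}y_l2^{-l}\chi_{\{r_l\le u\}} .
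$$
This path takes values in $\{\one+ze:|z|\le2\}\subset\R_+^d$. It is continuous
at $2h$ and constant afterwards.

\begin{lem}\label{l.closed}
Let $B^1,B^2,\ldots$ be Borel sets of regular scenarios. There is a locally
finite family of closed sets $F^j\subset[B^j]$ with the following property. For
each $\zeta\in B^j$ there is $w$ such that $F^j$ contains every $S\in\D$ that
agrees on $[0,2h)$ with $S^{\zeta,w,y}$ for some $y$.
\end{lem}

\begin{proof}
If $B^j$ is empty, let $F^j$ be empty. Otherwise we use that a non-empty Borel
subset of a Polish space is a continuous image of $\N^\N$ \cite[Theorem
13.7]{K}. Apply this to $\{(\zeta,z_\infty(\zeta)):\zeta\in B^j\}$. We obtain a
continuous map $\psi^j$ from $\{w:w_1=j\}$ onto $B^j$ for which
$z_\infty\circ\psi^j$ is also continuous. Let $F^j$ consist of the paths that
agree on $[0,2h)$ with $S^{\psi^j(w),w,y}$, for some $y$ and some $w$ with
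$w_1=j$.

Suppose that $S^n\in F^{j_n}$, with data $w^n,y^n$, and that $S^n\to S$ in $\D$.
We show that along a subsequence $j_n$ equals a constant $j$, and that
$S\in F^j$. This proves both closedness and local finiteness.

Fix $k$. The path $S^n$ has two jumps of size at least $4^{-k}|e|$ at distance
$h2^{-k}/(4w_k^n)$ from each other. For large $n$, time changes converging to
the identity map them to two distinct jumps of $S$ of size at least
$4^{-k}|e|/2$. There are finitely many such jumps, so $(w^n_k)_n$ is bounded.

Along a subsequence, therefore, $w^n\to w$, $y^n\to y$ and $j_n=w_1=:j$. Put
$\zeta=\psi^j(w)$. By continuity of $\psi^j$ and $z_\infty\circ\psi^j$, we have
$S^n_u\to S^{\zeta,w,y}_u$ for every $u<2h$ that is not a jump time of
$S^{\zeta,w,y}$. Also $S^n_u\to S_u$ at the continuity points of $S$. By right
continuity, $S=S^{\zeta,w,y}$ on $[0,2h)$.
\end{proof}

\subsection{The upper bound}

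\begin{lem}\label{l.upper}
For $K>1$ there are Borel sets $U_{K,b}\supset[E_{K,b}]$, increasing in $b$,
such that $\chi_{U_{K,b}}\in\cC_\alpha(1/K)$, and $\Q(U_{K,b})\le1/K$ for every
martingale measure $\Q$.
\end{lem}

\begin{proof}
Fix $K$ and $b$. We claim that for each ordinal $\beta$ and each
$(P^+,P^-)\in\cP_\beta$ there is $X\in\cC_\beta(1)$ with two properties. First,
$\E_\Q[X]\le1$ for every martingale measure. Second, $X\ge K$ on $[\{\zeta\}]$
whenever, for some $n\le b$,
\begin{equation}\label{e.correct}
\Pi_n(\zeta)>K\quad\text{and}\quad t_i\in P^{\xi_i}\ \text{ for all }i\le n .
\end{equation}

Let $\beta=0$, and let $C$ be a separating finite union of intervals. Start with
one unit of cash. Keep the whole wealth in the first asset during $\tau_i(C)$
for $i\le b$, and in cash at other times. Stop at the first $s_i$ at which the
wealth exceeds $K$. This strategy trades at finitely many fixed dates, and its
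wealth is a positive martingale under every martingale measure. Under
\eqref{e.correct} the wealth at $s_i$ equals $\Pi_i(\zeta)$ until trading stops,
which happens by time $s_n$. So the terminal wealth serves as $X$.

For $\beta\ge1$, take approximating pairs $(P_m^+,P_m^-)$ with associated
functions $X_m$, and put $X=\liminf_mX_m$. Condition \eqref{e.correct} involves
finitely many $t_i$, so it holds for $(P_m^+,P_m^-)$ when $m$ is large. The
claim follows.

Let $X^b$ be the function obtained for $b$ and the pair $(A_b^+,A_b^-)$. The
sets $U_{K,b}=\bigcap_{b'\ge b}\{X^{b'}\ge K\}$ have the stated properties.
\end{proof}

\subsection{From portfolios to capital functions}

\begin{dfn}
A non-negative function $Y$ on the finite and the regular scenarios is an
\emph{elementary capital function}, or has \emph{rank} $0$, if it is finite and
the following hold.
\begin{itemize}
\item[(a)] For each finite scenario $\nu$ there is a left continuous function
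$\Delta_\nu$ of bounded variation on $(0,1)$ such that
$Y(\nu,(t,\pm1))=Y(\nu)\pm\Delta_\nu(t)$.
\item[(b)] $Y(\zeta)=\lim_nY(\zeta|n)$ for every regular $\zeta$.
\end{itemize}
A capital function of rank $\sigma$ is a countable sum of elementary ones. A
capital function of rank $\beta\ge1$ is the pointwise lower limit of a sequence
of capital functions of ordinal ranks less than $\beta$. In both cases we
require $Y(\emptyset)<\infty$.
\end{dfn}

Every capital function satisfies
\begin{equation}\label{e.super}
Y(\nu,(t,+1))+Y(\nu,(t,-1))\le2Y(\nu).
\end{equation}
In particular it is finite on finite scenarios.

We next lead the market to its terminal law. A \emph{tail} is a discrete
martingale $L_0=\one,L_1,\ldots,L_J$ in $\R_+^d$ with $L_J\sim\mu$, together
with dates $2h<u_1<\cdots<u_J<T$. A tail with $J=1$ always exists. Longer tails
are needed only for Theorem \ref{t.cont}(ii).

For $|z|\le2$ let $\E^z$ be the expectation with density $1+z\varphi(L_J)$, and
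put $L_k^z=\E^z[L_J\,|\,L_0,\ldots,L_k]$. Then $L^z_0=\one+ze$ and $L_J^z=L_J$.
Bayes' formula gives versions that are jointly measurable in $z$ and satisfy,
coordinatewise,
\begin{equation}\label{e.close}
a^{-1}L_k\le L_k^z\le aL_k,\qquad a:=\frac{1+2\kappa}{1-2\kappa}.
\end{equation}
Suppose that $S\in\D$ equals $\one+ze$ on $[2h,T]$. Let $S\otimes L$ be the
random path that follows $S$ before $u_1$, jumps to $L^z_k$ at $u_k$ for each
$k$, and is otherwise constant after $u_1$. For Borel $X\ge0$ put
$$
\Lambda X(S)=\E^z[X(S\otimes L)] .
$$

\begin{lem}\label{l.reduce}
Fix a tail, and let $X\in\cC_\alpha(c)$. There is a capital function $Y$ of rank
$\alpha$ with $Y(\emptyset)\le c$ such that
\begin{equation}\label{e.reduce}
Y(\zeta)\ge\int\Lambda X(S^{\zeta,w,y})\,dy
\end{equation}
for all regular $\zeta$ and all $w$. Here $dy$ is the law of independent fair
signs.
\end{lem}

\begin{proof}
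By monotone convergence and Fatou's lemma, \eqref{e.reduce} passes to sums and
lower limits. So it suffices to treat the terminal value $X=Z\ge0$ of a
portfolio $(g,\gamma)$.

Let $S$ equal $\one+ze$ on $[2h,T]$. By (I2),
$$
Z(S\otimes L)=g(L_J)+\int_0^{2h}\gamma(S)\,dS
+\sum_{k=1}^J\gamma_{u_k}(S\otimes L)\cdot(L^z_k-L^z_{k-1}).
$$
By (I1), the last sum is a martingale transform under $\E^z$. Its negative part
is integrable, since $Z\ge0$ and $g(L_J)$ is integrable. On a finite horizon, a
martingale transform whose terminal value has an integrable negative part is a
martingale \cite[Theorems 1 and 2]{JS}. Hence
\begin{equation}\label{e.affine}
0\le\Lambda Z(S)=\int g\,d\mu+z\int g\varphi\,d\mu+\int_0^{2h}\gamma(S)\,dS .
\end{equation}

Put $Y(\zeta)=\Lambda Z(S^\zeta)$, so that $Y(\emptyset)=\int g\,d\mu$. If $\nu$
has length $n$, then (I1), (I2) and \eqref{e.affine} give property (a) with
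$$
\Delta_\nu(t)=\eta_{n+1}\Big(\int g\varphi\,d\mu
+\gamma_{\tau_{n+1}(t)}(S^\nu)\cdot e\Big).
$$
Property (b) follows from \eqref{e.affine} and (I3) at time $h$.

Finally, fix $\zeta$ and $w$, and let $N_l$ be the value of $\Lambda Z$ at the
path $S^{\zeta,w,y}$ stopped at $r_l$. Put $N_0=Y(\zeta)$. By \eqref{e.affine}
and (I1), $N_l-N_{l-1}$ is $y_l$ times a function of $y_1,\ldots,y_{l-1}$. So
$N$ is a non-negative martingale under $dy$. It converges to
$\Lambda Z(S^{\zeta,w,y})$, by (I3) at time $2h$. Fatou's lemma gives
\eqref{e.reduce}.
\end{proof}

\subsection{The lower bound}

Inequality \eqref{e.super} compares an upward and a downward jump at the same
time. The next lemma allows one time in $A^+$ and the other in $A^-$.

\begin{lem}\label{l.step}
Let $\nu$ be a finite scenario, let $\cY$ be a finite set of capital functions
of rank $\alpha$, and let $\delta>0$. There are $t^\pm\in A^\pm$ such that
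\begin{equation}\label{e.step}
\tfrac12Y(\nu,(t^+,+1))+\tfrac12Y(\nu,(t^-,-1))\le Y(\nu)+\delta,
\qquad Y\in\cY .
\end{equation}
\end{lem}

\begin{proof}
Write $f_Y^\pm(t)=Y(\nu,(t,\pm1))$. These functions are Borel, and they are
bounded by \eqref{e.super}.

\emph{Step 1.} We show by induction that, if $Y$ has rank $\alpha$ and
$p^++p^->2Y(\nu)$, then
\begin{equation}\label{e.level}
\big(\{f_Y^+>p^+\},\ \{f_Y^->p^-\}\big)\in\cP_\alpha .
\end{equation}

For rank $0$ or $\sigma$ we have $f_Y^\pm=Y(\nu)\pm\Delta$, where $\Delta$ is a
uniform limit of left continuous step functions. Indeed, this is true of every
left continuous function of bounded variation. For a sum $Y=\sum_kY_k$,
non-negativity gives $|\Delta_k|\le Y_k(\nu)$, so $\sum_k\Delta_k$ converges
uniformly. Choose a left continuous step function $\tilde\Delta$ with
$\|\tilde\Delta-\Delta\|\le(p^++p^-)/2-Y(\nu)$. Then
$\{\tilde\Delta>(p^+-p^-)/2\}$ separates the pair in \eqref{e.level}.

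Now let $Y=\liminf_mY_m$, with $Y_m$ of lower rank. For $m$ in an infinite set
$M$ we have $2Y_m(\nu)<p^++p^-$. Moreover,
$$
\{f_Y^\pm>p^\pm\}\subset\liminf_{m\in M}\{f_{Y_m}^\pm>p^\pm\}.
$$
So \eqref{e.level} follows from the induction hypothesis.

\emph{Step 2.} The sets $A^\pm$ are non-empty, since $(A^+,A^-)\notin\cP_0$.
Partition $A^+$ into finitely many non-empty Borel cells on which every
$f_Y^+$, $Y\in\cY$, oscillates by less than $\delta$. Partition $A^-$ in the
same way, using the $f_Y^-$.

Suppose that the lemma fails. Take cells $P^\pm\subset A^\pm$ and points
$t^\pm\in P^\pm$. Some $Y\in\cY$ violates \eqref{e.step}. The numbers
$p^\pm=f_Y^\pm(t^\pm)-\delta$ then satisfy $p^++p^->2Y(\nu)$, and
$P^\pm\subset\{f_Y^\pm>p^\pm\}$. By Step 1, $(P^+,P^-)\in\cP_\alpha$. This holds
for every pair of cells. Lemma \ref{l.pairs}(i), applied in each coordinate,
gives $(A^+,A^-)\in\cP_\alpha$, a contradiction.
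\end{proof}

Property (b) is lost under lower limits, so it is not enough to apply Lemma
\ref{l.step} to $Y$ at each jump. We apply it to a growing finite part of the
family from which $Y$ is built.

\begin{prop}\label{p.lower}
Every capital function $Y$ of rank $\alpha$ satisfies
$\inf_{\zeta\in E}Y(\zeta)\le Y(\emptyset)$.
\end{prop}

\begin{proof}
Unfolding the definition of $Y$ gives a countable family $Y^1=Y,Y^2,\ldots$ with
the following property. Each member $W$ is elementary, or is the lower limit of
a designated sequence $(W_m)$ of members of lower rank. For $\alpha=\sigma$ we
use the partial sums, which are elementary. Lemma \ref{l.step} applies to every
finite subfamily. Fix $\delta>0$, and let $\xi_1,\xi_2,\ldots$ be independent
fair signs with natural filtration $(\mathcal F_n)$.

\emph{Step 1.} We construct finite families $\cY_0\subset\cY_1\subset\cdots$ and
a random scenario $\zeta$ with signs $\xi_i$, such that $\zeta|n$ is a function
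of $\xi_1,\ldots,\xi_n$.

Put $\cY_0=\{Y\}$. For $n\ge1$, suppose that $\cY_{n-1}$ and the $2^n$ possible
values $\nu$ of $\zeta|n$ are known. For each such $\nu$ and each non-elementary
$W\in\cY_{n-1}$, choose $m=m(W,\nu)\ge n$ with
\begin{equation}\label{e.pick}
W_m(\nu)\le W(\nu)+1/n .
\end{equation}
Let $\cY_n$ consist of $\cY_{n-1}$, these finitely many $W_m$, and $Y^{n+1}$.

For $n\ge0$, once $\cY_n$ is known, apply Lemma \ref{l.step} to each value $\nu$
of $\zeta|n$, with the family $\cY_n$ and the error $\delta2^{-n-1}$. This gives
times $t^\pm(\nu)$. Set $t_{n+1}=t^{\xi_{n+1}}(\zeta|n)$.

By Lemma \ref{l.reg}, $\zeta\in E$ almost surely. By construction,
\begin{equation}\label{e.sm}
\big(W(\zeta|N)+\delta2^{-N}\big)_{N\ge n}\ \text{ is a supermartingale for each }
W\in\cY_n .
\end{equation}

\emph{Step 2.} We prove by induction on the rank of $W$ that
\begin{equation}\label{e.claim}
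\E[W(\zeta)\,|\,\mathcal F_n]\le W(\zeta|n)+\delta2^{-n}
\quad\text{for all $n$ with }W\in\cY_n .
\end{equation}
For elementary $W$ this follows from (b), \eqref{e.sm} and Fatou's lemma.

Let $W\in\cY_n$ be non-elementary. For $N>n$ put $m_N=m(W,\zeta|N)$. This index
is $\mathcal F_N$-measurable, and $W_{m_N}$ is a member of $\cY_N$ of lower
rank. The induction hypothesis and \eqref{e.pick} give
$$
\E[W_{m_N}(\zeta)\,|\,\mathcal F_N]\le W(\zeta|N)+\delta2^{-N}+1/N .
$$
By \eqref{e.sm},
$$
\E[W_{m_N}(\zeta)\,|\,\mathcal F_n]\le W(\zeta|n)+\delta2^{-n}+1/N .
$$
Since $m_N\ge N$, we have $W(\zeta)\le\liminf_NW_{m_N}(\zeta)$. Fatou's lemma
now yields \eqref{e.claim}.

For $W=Y$ and $n=0$ we obtain
$\inf_EY\le\E[Y(\zeta)]\le Y(\emptyset)+\delta$. Let $\delta\downarrow0$.
\end{proof}

Lemma \ref{l.reduce} and Proposition \ref{p.lower} combine into the lower bound
that all three theorems use.

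\begin{cor}\label{c.lower}
Fix a tail, a Borel option $G\ge0$ and a number $c$. Suppose that for each
$\zeta\in E$ there is $w$ with $\Lambda G(S^{\zeta,w,y})\ge c$ for all $y$. Then
$V_\alpha(G)\ge c$.
\end{cor}

\subsection{Proof of Theorem \ref{t.main} completed}\label{ss.done}

Apply Lemma \ref{l.closed} with $B^1=E$ and the other sets empty, and put
$F=F^1$. For $\zeta\in E$ and the corresponding $w$, all the paths
$S^{\zeta,w,y}\otimes L$ lie in $F$. Corollary \ref{c.lower} gives
$V_\alpha(\chi_F)\ge1$. One unit of cash gives the opposite inequality.

By \eqref{e.up} and Lemma \ref{l.upper}, we have
$\chi_F\le\lim_b\chi_{U_{K,b}}$ for every $K>1$. Hence
$V_{\alpha+1}(\chi_F)\le1/K$, and $\Q(F)\le1/K$ for every martingale measure.
Let $K\to\infty$. \qed

\section{Continuous options}\label{s.cont}

In this section $\alpha=\sigma$, and $A^\pm$ are given by \eqref{e.explicit}.

\begin{lem}\label{l.open}
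The sets $U_{K,b}$ of Lemma \ref{l.upper} can be chosen open.
\end{lem}

\begin{proof}
For each $i$, the jump size $e^{(1)}\eta_i$ takes finitely many values, all
positive. Let $2\ell_i$ be the least of them.

Consider the following strategy, started with one unit of cash. For $i\le b$ and
even $j\le b$, keep the whole wealth in the first asset during $\tau_i(I_j)$,
provided that
\begin{equation}\label{e.quiet}
\big|S^{(1)}_{\tau_i(a_j)}-S^{(1)}_{s_{i-1}}\big|<\ell_i .
\end{equation}
Hold cash at other times, and stop at the first $s_i$ at which the wealth
exceeds $K$. As before, the wealth is a positive martingale under every
martingale measure. Let $X^b$ be its terminal value, and let $U_{K,b}$ be the
interior of $\bigcap_{b'\ge b}\{X^{b'}>K\}$. Only the inclusion
$[E_{K,b}]\subset U_{K,b}$ needs proof.

Let $S$ agree on $[0,h]$ with $S^\zeta$, where $\zeta\in E_{K,b}$. Take $n\le b$
with $\Pi_n(\zeta)>K$ and $t_i=m_{j_i}$, $j_i\le b$, for $i\le n$. The compact
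set
$$
\Gamma=[0,s_n]\setminus\bigcup_{i\le n}\tau_i\big((a_{j_i},a_{j_i+1})\big)
$$
has positive distance from the jump times of $S$. So, for small $\delta$, the
inequality $\rho(S,S')<\delta$ implies $|S'-S|\le\delta$ on $\Gamma$.

Assume also that $2\delta<\min_{i\le n}\ell_i$. Along such a path $S'$, and for
$i\le n$, condition \eqref{e.quiet} holds exactly when $j\le j_i$. Thus, for all
$b'\ge b$, the strategy makes the same finitely many trades up to time $s_n$,
unless it has already stopped above $K$. These trades take place at dates in
$\Gamma$. Their total return tends to $\Pi_n(\zeta)>K$ as $\delta\to0$,
uniformly in $S'$. Hence $X^{b'}>K$ for all $b'\ge b$ on a neighbourhood of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.cont}]
(i) Let $F$ be as in subsection \ref{ss.done}, and let
$U=\bigcup_bU_{1/\epsilon,b}$. Then $U$ is open, contains $F$, and satisfies
$v(\chi_U)\le\epsilon$. By Urysohn's lemma there is a continuous $G$ with
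$\chi_F\le G\le\chi_U$. We get $v(G)\le\epsilon$ and
$1\ge V(G)\ge V_\sigma(G)\ge V_\sigma(\chi_F)=1$.

(ii) Both $V$ and $v$ are monotone and commute with the addition of constants.
So they are Lipschitz on $C_b(\D)$, and the set is open. For density, fix
$G\in C_b(\D)$ and $\delta>0$. After adding a constant we may assume $G\ge0$.

\emph{Step 1.} By monotone approximation, there are $\Q\in\M_\mu$ and a
Lipschitz function $0\le G'\le G$ with $\E_\Q[G']>v(G)-\delta/4$. Under $\Q$ put
$L_k=S_{kT/J}$ and $u_k=kT/(J+1)$. Let $S^L$ be the step path that starts at
$\one$ and jumps to $L_k$ at $u_k$.

Sampling a c\`adl\`ag path on finer and finer grids approximates it in the
Skorokhod metric \cite[Section 12, Lemma 3]{B}. The path $S^L$ differs from the
sampled path by a time change of size at most $T/J$, and by an error of at most
$|S_T-S_{T-T/J}|$. Since paths are continuous at $T$, we get $S^L\to S$ as
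$J\to\infty$. Fix $J$ with
$$
\E[G'(S^L)]>v(G)-\delta/4 ,
$$
and fix $h<u_1/2$. Then $L$ is a tail.

\emph{Step 2.} By \eqref{e.close} and the bound $|ze^{(k)}|\le2\kappa$,
$$
\|S^{\zeta,w,y}\otimes L-S^L\|\le(a-1)\|S^L\|
$$
for all $\zeta,w,y$. The variable $\|S^L\|$ is integrable, and the density of
$\E^z$ is at least $1-2\kappa$. Therefore
$$
\Lambda G(S^{\zeta,w,y})\ge(1-2\kappa)
\Big(\E[G'(S^L)]-(a-1)\operatorname{Lip}(G')\,\E\|S^L\|\Big).
$$
Fix $\kappa$ so small that the right-hand side is at least $v(G)-\delta/2$.

\emph{Step 3.} Let $H$ be the option constructed in (i) for these $h,\kappa$ and
for $\epsilon=1/4$. Since $H=1$ on $F$, Corollary \ref{c.lower} gives
$$
V(G+\delta H)\ge V_\sigma(G+\delta H)\ge v(G)+\delta/2 .
$$
On the other hand, $v(G+\delta H)\le v(G)+\delta/4$. So $G+\delta H$ has a
duality gap, and it lies within $\delta$ of $G$.
\end{proof}

\section{Extensions}\label{s.ext}

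\subsection{Proof of Theorem \ref{t.tree}}

The sets $E_{K,b}$ are cheap for an investor who knows a bound on $b$ in
advance. We arrange that an infinite branch of $\theta$ supplies such bounds.

\emph{Step 1.} Say that $\bb=(b_1,\ldots,b_n)$, $n\ge1$, \emph{blocks} $\theta$
if there is no $(c_1,\ldots,c_n)\in\theta$ with $c_k\le b_k$ for all $k$. For
fixed $\bb$ this involves finitely many nodes, so it defines a clopen subset of
$\T$. We use two facts.
\begin{itemize}
\item If $\theta$ is well-founded, then every infinite sequence $(b_k)$ has an
initial segment that blocks $\theta$. This is K\"onig's lemma.
\item If $(c_k)$ is an infinite branch of $\theta$ and $\bb$ blocks $\theta$,
then $b_k<c_k$ for some $k$.
\end{itemize}

\emph{Step 2.} Put $K_k=2^k/\epsilon$ and
$$
B^{\bb}=\bigcap_{k\le n}E_{K_k,b_k},\qquad
U^{\bb}=\bigcap_{k\le n}U_{K_k,b_k}.
$$
If $\alpha=\sigma$, we use the open sets of Lemma \ref{l.open}. Enumerate the
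sequences $\bb$, and let $j(\bb)$ be the index of $\bb$. Lemma \ref{l.closed}
gives a locally finite family of closed sets
$F^{\bb}\subset[B^{\bb}]\subset U^{\bb}$.

If $\alpha\ge1$, or if $F^{\bb}$ is empty, set $G^{\bb}=\chi_{F^{\bb}}$.
Otherwise let $G^{\bb}:\D\to[0,1]$ be continuous, equal to $1$ on $F^{\bb}$, and
equal to $0$ outside the open set
$$
U^{\bb}\cap\{S:\rho(S,F^{\bb})<1/j(\bb)\}.
$$
Since the radii tend to zero, the sets $\{G^{\bb}\ne0\}$ are again locally
finite. Define
$$
G_\theta(S)=\max_{\bb}\ \chi_{\{\bb\text{ blocks }\theta\}}\,G^{\bb}(S).
$$
Locally this is a finite maximum, so $(\theta,S)\mapsto G_\theta(S)$ has the
stated regularity. Each $G_\theta$ vanishes outside $\bigcup_bU_{K_1,b}$. Hence
$v(G_\theta)\le\epsilon$.

\emph{Step 3.} Let $\theta$ be well-founded, and let $\zeta\in E$. By
\eqref{e.up} there are integers $b_k$ with $\zeta\in E_{K_k,b_k}$ for all $k$.
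Some initial segment $\bb$ blocks $\theta$. Then $\zeta\in B^{\bb}$, and
$G_\theta=1$ on $F^{\bb}$. Lemma \ref{l.closed} provides $w$ with
$\Lambda G_\theta(S^{\zeta,w,y})=1$ for all $y$. By Corollary \ref{c.lower},
$V_\alpha(G_\theta)=1$.

\emph{Step 4.} Let $(c_k)$ be an infinite branch of $\theta$. If $\bb$ blocks
$\theta$, then $U^{\bb}\subset U_{K_k,c_k}$ for some $k$. Therefore
$G_\theta\le\sum_k\chi_{U_{K_k,c_k}}$. By \eqref{e.sum},
$$
V_\alpha(G_\theta)\le\sum_k1/K_k=\epsilon .
$$
This completes the proof. \qed

\subsection{Outer measures}

\begin{rem}
The upper bounds use only cash and long positions that are traded at finitely
many dates. The lower bounds persist when the class of portfolios shrinks. So
Theorems \ref{t.main} and \ref{t.tree} also hold when no options are traded and
the basic hedges are simple Borel strategies with non-negative wealth. The cases
$\alpha=\sigma$ and $\alpha=1$ are then the versions on $\D$ of the outer
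measures of \cite{V12} and \cite{PP}. These two outer measures thus have
different closed null sets. Moreover, the smaller one gives the value $1$ to a
closed set that no martingale measure charges. Hence, on $\D$, both inequalities
discussed for continuous paths in \cite[Remark 2.8]{BKPT} can be strict.
\end{rem}

\begin{rem}
Step 4 above uses \eqref{e.sum}, which is not available for a single portfolio.
For the original cost $V=V_0$ we have therefore proved the generic failure of
\eqref{e.dual}, but we have not excluded every other analytic dual
representation. All the constructions use jumps, and they make no claim about
the space of continuous paths.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BKN} D.~Bartl, M.~Kupper and A.~Neufeld,
\emph{Pathwise superhedging on prediction sets},
Finance Stoch. 24 (2020), 215--248.

\bibitem{BKPT} D.~Bartl, M.~Kupper, D.~J.~Pr\"omel and L.~Tangpi,
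\emph{Duality for pathwise superhedging in continuous time},
Finance Stoch. 23 (2019), 697--728.

\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner,
\emph{Model-independent bounds for option prices: a mass transport approach},
Finance Stoch. 17 (2013), 477--501.

\bibitem{BNT} M.~Beiglb\"ock, M.~Nutz and N.~Touzi,
\emph{Complete duality for martingale optimal transport on the line},
Ann. Probab. 45 (2017), 3038--3074.

\bibitem{B} P.~Billingsley,
\emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.

\bibitem{CKPS} P.~Cheridito, M.~Kiiski, D.~J.~Pr\"omel and H.~M.~Soner,
\emph{Martingale optimal transport duality},
Math. Ann. 379 (2021), 1685--1712.

\bibitem{DS14} Y.~Dolinsky and H.~M.~Soner,
\emph{Martingale optimal transport and robust hedging in continuous time},
Probab. Theory Related Fields 160 (2014), 391--427.

\bibitem{DS} Y.~Dolinsky and H.~M.~Soner,
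\emph{Martingale optimal transport in the Skorokhod space},
Stochastic Process. Appl. 125 (2015), 3893--3931; arXiv:1404.1516.

\bibitem{GHT} A.~Galichon, P.~Henry-Labord\`ere and N.~Touzi,
\emph{A stochastic control approach to no-arbitrage bounds given marginals, with
an application to lookback options},
Ann. Appl. Probab. 24 (2014), 312--336.

\bibitem{GTT} G.~Guo, X.~Tan and N.~Touzi,
\emph{Tightness and duality of martingale transport on the Skorokhod space},
Stochastic Process. Appl. 127 (2017), 927--956.

\bibitem{H} D.~Hobson,
\emph{Robust hedging of the lookback option},
Finance Stoch. 2 (1998), 329--347.

\bibitem{HO} Z.~Hou and J.~Ob\l\'oj,
\emph{Robust pricing--hedging dualities in continuous time},
Finance Stoch. 22 (2018), 511--567.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev,
\emph{Local martingales and the fundamental asset pricing theorems in the
discrete-time case},
Finance Stoch. 2 (1998), 259--273.

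\bibitem{K} A.~S.~Kechris,
\emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{LPP} R.~M.~\L ochowski, N.~Perkowski and D.~J.~Pr\"omel,
\emph{A superhedging approach to stochastic integration},
Stochastic Process. Appl. 128 (2018), 4078--4103.

\bibitem{PP} N.~Perkowski and D.~J.~Pr\"omel,
\emph{Pathwise stochastic integrals for model free finance},
Bernoulli 22 (2016), 2486--2520.

\bibitem{TV} S.~Todor\v cevi\'c and Z.~Vidny\'anszky,
\emph{A complexity problem for Borel graphs},
Invent. Math. 226 (2021), 225--249.

\bibitem{V12} V.~Vovk,
\emph{Continuous-time trading and the emergence of probability},
Finance Stoch. 16 (2012), 561--609.

\bibitem{V16} V.~Vovk,
\emph{Another example of duality between game-theoretic and measure-theoretic
probability}, arXiv:1608.02706.

\end{thebibliography}

\end{document}
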